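\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection .}{0.5em}{}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection .}{0.5em}{}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{Irreversible Investment with Unknown Profitability and No Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent may pay a sunk cost $I$ for a profit flow that follows a geometric Brownian motion with volatility $\sigma$ and unknown drift $\mu$. If $\mu$ takes two values, the investment threshold is capped by that of the worse scenario. We ask what happens when there is no worst scenario. We allow every prior under which $\mu$ lies below the discount rate $r$ and the expected present value is finite. We show that some profit level justifies immediate investment if and only if $\PP(r-\mu\ge M)=O(M^{-2})$, and we determine the threshold up to an absolute factor. If $M^2\,\PP(r-\mu\ge M)$ tends to $c\in(0,\infty)$ from below, then for all sufficiently small $\sigma$ the threshold is exactly $(r+\sqrt{2\pi e}\,c/\sigma^2)I$. Among priors with given mean and variance, again for small $\sigma$, its supremum is $(r+\Var(\mu)/(2\sigma^2))I$. The main tool is a sharp version of Wald's sample size inequality that is integrated over all drifts.

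\medskip
\noindent\textbf{MSC Codes (2020):} 60G40, 62L10, 93E11
\end{abstract}

\section{Introduction}
A firm that cannot undo an investment should require more than a positive net present value before it commits. In the classical theory, it waits until the current profit reaches a finite threshold \cite{DP,MS}. For a new kind of project, however, the firm may not know how fast profits will grow, or even how fast they could collapse.

In this paper, we take up the model of Gierens and Neumann \cite{GN}, in which the agent buys a profit flow with unknown drift. For a prior with two atoms, they show that the threshold lies between the two thresholds for known drift, give an explicit lower bound $\underline b$, and derive an integral equation. Their upper bound comes from the worst scenario. This raises a question: \emph{if there is no worst scenario, does a sufficiently high profit still justify investing at once, and how high must it be?} Such priors arise easily. The present value of the project is $x/(r-\mu)$, so the drift is unbounded below whenever the agent considers arbitrarily small present values possible.

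Two-point priors are the usual setting for stopping under drift uncertainty; see \cite{GK} for a recent example. D\'ecamps, Mariotti and Villeneuve \cite{DMV} and Klein \cite{Klein} treat investment with a lump-sum payoff. There a bad drift does no harm after the investment, so our question does not arise. General priors appear in Ekstr\"om and Vaicenavicius \cite{EV} for asset liquidation, under a sub-Gaussian tail assumption, and in Johnson et al.\ \cite{JPPZ} for drift detection. The idea that bad news governs irreversible investment goes back to Bernanke \cite{Ber}, and Weitzman \cite{Wei} shows that fat-tailed parameter uncertainty can make expected losses infinite. In our problem, by contrast, the agent is risk-neutral and can never lose more than $I$. We know of no earlier criterion for a finite threshold.

We prove that the threshold is finite exactly when the left tail of the prior decays at least quadratically, and we identify it up to an absolute factor (Theorem~\ref{thm:size}). The natural extension of $\underline b$ is finite whenever the drift has a first moment, so it does not detect this transition. The exponent two comes from learning. A drift near $-M$ can be recognized in a time of order $\sigma^2/M^2$. Waiting that long forgoes profits of order $x\sigma^2/M^2$ and saves the cost $I$ with probability about $\PP(\mu\le -M)$.

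At the critical tail, every scale $M$ contributes equally, and a single stopping rule can test infinitely many scales at once. Nevertheless the threshold stays finite. If the tail approaches $c/M^2$ from below and the volatility is small, it has a closed form with the constant $\sqrt{2\pi e}$ (Theorem~\ref{thm:critical}). For priors with finite variance, we show that drift uncertainty raises the threshold by no more than adding $\Var(\mu)/(2\sigma^2)$ to the discount rate would. For small volatility, we also find the exact supremum of the threshold given the mean and the variance (Theorem~\ref{thm:variance}). These two statements add to \cite{GN} even for two-point priors.

The proofs treat waiting as a one-sided sequential test. Wald's inequality \cite{Wald} bounds the expected duration of such a test for one alternative drift. We prove a sharp inequality that covers all scales of the drift together. It uses mixtures of likelihood ratios as in Robbins and Siegmund \cite{RS} and Lerche \cite{Ler}, a self-similar function in the manner of Davis \cite{Davis}, and the square-root stopping times of Shepp \cite{Shepp}.

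Section~\ref{sec:model} introduces the model. Section~\ref{sec:test} contains the reformulation and the testing inequality. In Section~\ref{sec:char} we prove the main theorems, and in Section~\ref{sec:ex} we discuss examples. Two routine arguments are given in Appendix~\ref{sec:app}.

\section{Model}\label{sec:model}
Fix a sunk cost $I>0$, a discount rate $r>0$ and a volatility $\sigma>0$. The profit flow is
\[
dX_t=\mu X_t\,dt+\sigma X_t\,dW_t,\qquad X_0=x>0,
\]
where the random variable $\mu$ is independent of the Brownian motion $W$. We describe the prior by the law $\nu$ of $Q:=r-\mu$ and assume throughout that
\[
Q>0\ \text{ a.s.}\qquad\text{and}\qquad \E[1/Q]<\infty .
\]
We write $F(M):=\PP(Q\ge M)$ and $\bar q:=\E[Q]\in(0,\infty]$. The agent observes only $X$. As in \cite{GN}, her value and her payoff from immediate investment are
\[
V(x,\nu):=\sup_\tau\E\Big[\int_\tau^\infty e^{-rt}(X_t-rI)\,dt\Big],\qquad g(x,\nu):=x\,\E[1/Q]-I,
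\]
where $\tau$ runs over the $\mathcal F^X$-stopping times with values in $[0,\infty]$. Hence $V-g=\sup_\tau J(\tau)$, where the gain from waiting is
\[
J(\tau):=I\,N(\tau)-x\,D(\tau),\qquad N(\tau):=\E[1-e^{-r\tau}],\qquad D(\tau):=\E\Big[\int_0^\tau e^{-rt}\frac{X_t}{x}\,dt\Big].
\]
Neither $N$ nor $D$ depends on $x$. Thus immediate investment is optimal if and only if $x\ge b(\nu)$, where the \emph{threshold}
\begin{equation}\label{eq:b}
b(\nu):=I\sup\{N(\tau)/D(\tau):D(\tau)>0\}\in(0,\infty]
\end{equation}
has the form of a Gittins index \cite{Git}. On two-point priors, $b$ is the boundary function of \cite{GN}.

If $Q=q$ is known, the threshold is $x^*(q,r)=\frac{\beta}{\beta-1}qI=(r+\frac12\sigma^2\beta)I$, where $\beta=\beta(q)>1$ solves $\frac12\sigma^2\beta(\beta-1)+(r-q)\beta=r$; see \cite[Sec.~6.1]{DP} and \cite[Lemma~A.1]{GN}. Explicitly,
\[
x^*(q,r)=\frac I2\Big(q+r+\tfrac12\sigma^2+\sqrt{(q-r+\tfrac12\sigma^2)^2+2r\sigma^2}\Big).
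\]
We abbreviate $x^*(q):=x^*(q,r)$. This function is convex and satisfies
\begin{equation}\label{eq:xstar}
\max\{q,\,r+\tfrac12\sigma^2\}\le x^*(q)/I\le q+r+\tfrac12\sigma^2 .
\end{equation}

Replacing $X_t$ by $X_{t/\sigma^2}/(\sigma^2I)$ gives a problem with $\sigma=I=1$, in which $r$, $Q$ and $b$ become $r/\sigma^2$, $Q/\sigma^2$ and $b/(\sigma^2I)$. \emph{We use this normalization everywhere below, except in the statements of the three theorems and in Section~\ref{sec:ex}.}

\section{A Reformulation as a One-Sided Testing Problem}\label{sec:test}
The process $B_t:=Qt-W_t$ carries the same information as $X$, because $e^{-rt}X_t=xe^{-B_t-t/2}$. We therefore work on the canonical space of $B$ with its natural filtration. For $m\in\mathbb R$, let $\PP_m$ be the law of Brownian motion with drift $m$. Up to time $t$, the densities of $\PP_m$ and $\PP$ with respect to $\PP_0$ are
\[
L^m_t:=e^{mB_t-m^2t/2}\qquad\text{and}\qquad h(t,B_t),\quad\text{where } h(t,w):=\int e^{qw-q^2t/2}\,\nu(dq).
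\]
We have $N=\int N_q\,\nu(dq)$ and $D=\int D_q\,\nu(dq)$ with
\begin{equation}\label{eq:ND}
N_q(\tau)=1-\E_q[e^{-r\tau}],\qquad D_q(\tau)=\int_0^\infty e^{-qt}\,\PP_{q-1}(\tau>t)\,dt ,
\end{equation}
since $e^{-B_t-t/2}L^q_t=e^{-qt}L_t^{q-1}$. Moreover, $N_q\le1$ and $N_q\le x^*(q)D_q$. So, for known drift and profit level $y$, the gain from waiting satisfies
\begin{equation}\label{eq:informed}
N_q(\tau)-yD_q(\tau)\le\big(1-y/x^*(q)\big)^+ .
\end{equation}

For $k\in\mathbb R$ and $\ell>0$, let $\gamma_{k,\ell}:=\inf\{t\ge0:B_t\le kt-\ell\}$. We use the classical first passage formulas \cite{BS}: for $\lambda>0$,
\begin{equation}\label{eq:line}
\begin{gathered}
\E_m[e^{-\lambda\gamma_{k,\ell}}]=e^{-\ell(\sqrt{(m-k)^2+2\lambda}+m-k)},\qquad
\PP_m(\gamma_{k,\ell}=\infty)=1-e^{-2\ell(m-k)^+},\\
\E_m[\gamma_{k,\ell}]=\ell/(k-m)\quad\text{for }m<k .
\end{gathered}
\end{equation}
Given a stopping time $\tau$ and a bounded stopping time $\zeta$, \emph{switching from $\tau$ to $\gamma_{k,\ell}$ at $\zeta$} means the following rule. On $\{\tau\le\zeta\}$, stop at $\tau$. On $\{\tau>\zeta\}$, stop at $\zeta+\gamma_{k,\ell}(B_{\zeta+\cdot}-B_\zeta)$.

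We call a stopping time \emph{monotone} if its value does not decrease when a function $t\mapsto mt$ with $m>0$ is added to the path. The following reduction is proved in Appendix~\ref{sec:app}.

\begin{prop}\label{prop:monotone}
The supremum of $J$ over monotone stopping times equals $V-g$.
\end{prop}

An agent who wants to avoid bad projects needs $\PP_m(\tau=\infty)$ to be large for large $m$, while $\E_0[\tau]$ stays small. Wald's inequality gives $\PP_m(\tau=\infty)/m^2\le\frac12\E_0[\tau]$ for each $m>0$. We now show that the left-hand side can even be integrated against $dm/m$. Set
\[
\kappa:=\sqrt{2\pi e}.
\]

\begin{prop}\label{prop:wald}
Every stopping time with $\E_0[\tau]<\infty$ satisfies
\begin{align}
\int_0^\infty\PP_m(\tau=\infty)\,\frac{2\,dm}{m^3}&\le\kappa\,\E_0\Big[\int_0^\tau\ind_{\{B_t>\sqrt t\}}\,dt\Big],\label{eq:wald1}\\
\PP_m(\tau=\infty)&\le\frac{m^2}{2}\,\E_0\Big[\int_0^\tau\ind_{\{B_t>mt/2\}}\,dt\Big]\quad\text{for all }m>0.\label{eq:wald2}
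\end{align}
\end{prop}

\begin{proof}
Define $v(z):=0$ for $z\le1$, and
\begin{equation}\label{eq:vH}
v(z):=2\kappa(z^2-1)\int_1^z\frac{e^{(y^2-1)/2}-y}{(y^2-1)^2}\,dy\quad(z>1),\qquad
H(z):=\int_1^\infty e^{nz-n^2/2}\,\frac{2\,dn}{n^3}\quad(z\in\mathbb R).
\end{equation}
Let $U_t:=t\,v(B_t/\sqrt t)$. By Lemma~\ref{lem:v} and the It\^o--Tanaka formula, $U$ is nonnegative and, for each $s>0$,
\begin{equation}\label{eq:locmart}
U_t-U_s-\kappa\int_s^t\ind_{\{B_u>\sqrt u\}}\,du,\qquad t\ge s,
\end{equation}
is a local $\PP_0$-martingale. Localization and Fatou's lemma on $\{\tau>s\}$ give, for $T>s$,
\[
\E_0[U_T;\tau>T]\le s\,\E_0[v(B_1)]+\kappa\,\E_0\Big[\int_0^\tau\ind_{\{B_t>\sqrt t\}}\,dt\Big].
\]
The first term on the right vanishes as $s\downarrow0$. Next, the substitution $n=m\sqrt T$ shows that
\[
S_T(\tau):=\int_{1/\sqrt T}^\infty\PP_m(\tau>T)\,\frac{2\,dm}{m^3}=\E_0\big[T\,H(B_T/\sqrt T);\tau>T\big].
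\]
Since $T\,\PP_0(\tau>T)\to0$, the comparison of $v$ and $H$ in Lemma~\ref{lem:v} yields
\begin{equation}\label{eq:same}
\liminf_{T\to\infty}S_T(\tau)=\liminf_{T\to\infty}\E_0[U_T;\tau>T].
\end{equation}
Now \eqref{eq:wald1} follows from $\PP_m(\tau=\infty)\le\PP_m(\tau>T)$.

For \eqref{eq:wald2}, let $\phi(y):=(e^y-1-y)\ind_{\{y>0\}}$. Under $\PP_0$, the process $\phi(\ln L^m_t)$ starts at zero and has drift $\frac{m^2}2\ind_{\{B_t>mt/2\}}$. Hence $\E_0[\phi(\ln L^m_{\tau\wedge T})]$ is at most the right-hand side of \eqref{eq:wald2}. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with $e^y\le(1+\varepsilon)\phi(y)+C_\varepsilon$ for all $y$, so
\[
\PP_m(\tau>T)=\E_0[L_T^m;\tau>T]\le(1+\varepsilon)\E_0[\phi(\ln L^m_{\tau\wedge T})]+C_\varepsilon\PP_0(\tau>T).
\]
Let $T\to\infty$ and then $\varepsilon\to0$.
\end{proof}

The constant $\kappa$ cannot be improved, even if the indicator in \eqref{eq:wald1} is dropped.

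\begin{prop}\label{prop:sharp}
For every $\kappa'<\kappa$ there is a monotone stopping time $\tau\ge1$ such that $m\mapsto\E_m[\tau]$ is finite and continuous near $0$ and
\[
\int_0^\infty\PP_m(\tau=\infty)\,\frac{2\,dm}{m^3}\ge\kappa'\,\E_0[\tau].
\]
\end{prop}

\begin{proof}
For $z>1$, let $\tau_z:=\inf\{t\ge1:B_t\le z\sqrt t\}$, and let $\varphi$ be the standard normal density. For $T>1$, optional sampling gives
\[
\E_0[B_{\tau_z\wedge T}^2-\tau_z\wedge T;\,B_1>z]=\E_0[B_1^2-1;\,B_1>z]=z\varphi(z).
\]
On $\{B_1>z\}$ we have $B^2_{\tau_z\wedge T}\ge z^2(\tau_z\wedge T)$, so $\E_0[\tau_z]<\infty$. We may therefore let $T\to\infty$, which gives $(z^2-1)\E_0[\tau_z;B_1>z]=z\varphi(z)$. In particular, $\E_0[\tau_z]\to\infty$ as $z\downarrow1$.

On $[1,T]$, Lemma~\ref{lem:v} bounds $U_t$ by a constant plus twice the martingale $\int_{1/\sqrt T}^\infty L^m_t\,2m^{-3}dm$. Hence \eqref{eq:locmart} with $s=1$ is a true martingale on $[1,T]$. Stopping it at $\tau_z\wedge T$ on the event $\{B_1>z\}$, we obtain
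\[
\E_0[U_T;\tau_z>T]+v(z)\E_0[\tau_z]\ge\kappa\big(\E_0[\tau_z\wedge T]-1\big).
\]
By \eqref{eq:same}, $\liminf_T S_T(\tau_z)\ge(\kappa-v(z))\E_0[\tau_z]-\kappa$.

Fix $\varepsilon\in(0,1)$. Let $\tau$ switch from $\tau_z$ to $\gamma_{k,\ell}$ at time $T$, with $k=1/(2\sqrt T)$ and $\ell=\sqrt T/\varepsilon$. This rule is monotone. By \eqref{eq:line},
\[
\int_0^\infty\PP_m(\tau=\infty)\frac{2\,dm}{m^3}\ge(1-e^{-1/\varepsilon})S_T(\tau_z),\qquad
\E_m[\tau]=\E_m[\tau_z\wedge T]+\frac{\ell\,\PP_m(\tau_z>T)}{k-m}\quad(m<k).
\]
The last expression is continuous in $m$. At $m=0$ it tends to $\E_0[\tau_z]$ as $T\to\infty$, because $\ell/k=2T/\varepsilon$. Since $v(1)=0$, the claim follows by taking $z-1$ and $\varepsilon$ small and then $T$ large.
\end{proof}

\section{Characterization of the Threshold}\label{sec:char}
We first determine the threshold up to a constant factor. The upper bound used for this is precise enough to give exact formulas afterwards.

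\subsection{Finiteness and Size of the Threshold}
The first main result answers the question from the introduction.

\begin{theorem}\label{thm:size}
Let $K(\nu):=\sup_{M>0}\min\{M,\,M^2F(M)/\sigma^2\}$. Then
\[
\max\Big\{r+\frac{\sigma^2}2,\ \frac{K(\nu)}{40}\Big\}\le\frac{b(\nu)}I\le2r+500\sigma^2+100K(\nu).
\]
In particular, $b(\nu)<\infty$ if and only if $\sup_{M>0}M^2F(M)<\infty$.
\end{theorem}

We start with the lower bounds. The bound $\underline b$ in \cite[Lemma~4.2]{GN} is obtained from a constant hurdle just above the current profit. We use the same idea, but let the hurdle move exponentially in time.

\begin{lemma}\label{lem:lines}
Suppose that $b(\nu)<\infty$. Then $\E[n_k(Q)]\le b(\nu)\,\E[d_k(Q)]$ for every $k\in\mathbb R$, where
\[
n_k(q):=\sqrt{(q-k)^2+2r}+q-k,\qquad d_k(q):=\frac{\sqrt{(q-k-1)^2+2q}+q-k-1}{q}.
\]
In particular,
\begin{equation}\label{eq:lowerb}
b(\nu)\ge\underline b(\nu):=\frac{\E[\beta(Q)]}{\E[\beta(Q)/x^*(Q)]}\ge\E[x^*(Q)]\ge\max\{\bar q,\,r+\tfrac12\}.
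\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:ND} and \eqref{eq:line}, $N_q(\gamma_{k,\ell})=1-e^{-\ell n_k(q)}$ and $D_q(\gamma_{k,\ell})=(1-e^{-\ell qd_k(q)})/q\le\ell d_k(q)$. Divide the inequality $N\le b(\nu)D$ by $\ell$, let $\ell\downarrow0$ and apply Fatou's lemma.

For $k=r-\frac12$ we have $n_k=\beta=2(x^*-r)$ and $d_k=(\beta-1)/q=\beta/x^*\le2$. Thus $b(\nu)\ge\underline b(\nu)$, and Jensen's inequality gives
\[
\underline b(\nu)=\frac{\E[x^*(Q)]-r}{1-r\,\E[1/x^*(Q)]}\ge\E[x^*(Q)].
\]
The last inequality in \eqref{eq:lowerb} follows from \eqref{eq:xstar}.
\end{proof}

For two-point priors, $\underline b(\nu)$ is the lower bound of \cite{GN}. Rapidly falling hurdles give the following additional bound.

\begin{lemma}\label{lem:K}
We have $K(\nu)\le40\,b(\nu)$.
\end{lemma}

\begin{proof}
Assume that $b:=b(\nu)<\infty$ and let $k\ge2b$. By \eqref{eq:lowerb}, $k\ge1$ and $\bar q<\infty$. We have $n_k(q)\ge2(q-k)^+$ and
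\[
d_k(q)\le\frac2k\quad\text{for }q\le\frac k2,\qquad
d_k(q)\le\frac{2(q-k)^++\sqrt{2q}}q\le\frac{2(q-k)^+}{k}+\frac2{\sqrt k}\quad\text{for }q>\frac k2 .
\]
Since $2b/k\le1$, Lemma~\ref{lem:lines} yields
\[
kF(2k)\le\E[(Q-k)^+]\le\frac{2b}k+\frac{2b\,F(k/2)}{\sqrt k}.
\]
With $\Phi(M):=M^2F(M)$, this reads
\[
\Phi(2k)\le8b+8b\sqrt k\,F(k/2)=8b+32b\,k^{-3/2}\,\Phi(k/2).
\]
The first form gives $\Phi(2k)\le16b\sqrt k$. The second form, with $4k$ in place of $k$, then gives $\Phi(8k)\le8b+64b^2/k\le40b$. Hence $\Phi(M)\le40b$ for all $M\ge16b$, which proves the claim.
\end{proof}

The next lemma is the central step. It transfers Proposition~\ref{prop:wald} to the investment problem without any loss in the constant. To this end, we apply the proposition with a fictitious reference drift $-a$ that is more favorable than every real scenario. The resulting factor $e^{-aB_t}$ absorbs all error terms. We can afford this shift because avoiding a project with $Q=q$ saves only about $1-x/q$, rather than the full cost $1$.

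\begin{lemma}\label{lem:upper}
Let $\bar q<\infty$ and $x\ge2r+400+100\bar q$. Then $b(\nu)\le x$ under either of the following conditions:
\begin{itemize}
\item[(a)] $\kappa M^2F(M)\le x-r$ for all $M\ge x/3$;
\item[(b)] $\frac12\Var(Q)\le x-r$.
\end{itemize}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:monotone}, it suffices to show that $J(\tau)\le0$ for every monotone $\tau$. Set
\[
a:=16+4\bar q,\qquad\delta:=\frac1{2a},\qquad k:=18a,\qquad q_0:=0.96x-r-\tfrac12 .
\]
Since $x\ge2r+25a$, we have $q_0\ge0.46x+12a\ge k+3a$. Further, let
\[
\zeta:=\inf\{t\ge0:B_t\ge\delta\}\wedge\delta^2,\qquad\rho:=\tau\wedge\zeta,\qquad p(m):=\PP_m(\tau>\zeta).
\]
Adding a positive drift to the path preserves the event $\{\tau>\zeta\}$, so $p$ is nondecreasing.

\emph{Step 1: splitting at $\zeta$.} For $t\le\zeta$ we have $X_t\ge x(1-\delta-\delta^2/2)\ge0.96x>r$. By the strong Markov property under $\PP_q$, \eqref{eq:informed} and \eqref{eq:xstar}, the gain from waiting beyond $\zeta$ in scenario $q$ is at most
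\[
\Big(1-\frac{0.96x}{q+r+1/2}\Big)^+p(q)\le\Big(1-\frac{q_0}q\Big)^+p(q)=:G(q).
\]
Therefore,
\begin{equation}\label{eq:split}
J(\tau)\le\E[G(Q)]-(x-r)\,\E_0\Big[\int_0^\rho\psi(t,B_t)\,dt\Big],\qquad
\psi(t,w):=\frac{xe^{-w-t/2}-re^{-rt}}{x-r}\,h(t,w),
\end{equation}
and $\psi\ge0$ for $w\le\delta$ and $0<t\le\delta^2$.

\emph{Step 2: the testing inequality.} Let $\hat\tau$ switch from $\tau$ to $\gamma_{k,1/(2k)}$ at $\zeta$. By \eqref{eq:line}, we have $\E_{-a}[\hat\tau-\rho]\le p(0)/(2k^2)$ and, for $q\ge q_0$,
\[
\PP_q(\hat\tau=\infty)=p(q)(1-e^{1-q/k})\ge p(q)(1-k/q).
\]
Since $1-q_0/q\le(1-k/q)(1-3a/q)$ and $2\bar q\le a$, Bernoulli's inequality gives, for $q\ge q_0$,
\begin{equation}\label{eq:G}
G(q)\le\Big(1-\frac{3a}q\Big)\PP_q(\hat\tau=\infty)\le\min\Big\{\frac{q^3}{(q+a)^3},\frac{(q-\bar q)^2}{(q+a)^2}\Big\}\PP_q(\hat\tau=\infty).
\end{equation}
We claim that
\begin{equation}\label{eq:gain}
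\E[G(Q)]\le(x-r)\Big(\E_{-a}\Big[\int_0^\rho\ind_R(t,B_t)\,dt\Big]+\frac{p(0)}{2k^2}\Big),
\end{equation}
where $R:=\{(t,w):w>\sqrt t/2\}$ in case (a) and $R:=\{(t,w):w>xt/5\}$ in case (b). In both cases we apply Proposition~\ref{prop:wald} to $\hat\tau$ and the process $B_t+at$, which has drift $q+a$ under $\PP_q$.

In case (a), note that $G$ is nondecreasing and vanishes on $(0,q_0]$, where $q_0\ge x/3$. The tail bound and \eqref{eq:G} thus give
\[
\E[G(Q)]\le\frac{x-r}\kappa\int_{q_0}^\infty G(q)\frac{2\,dq}{q^3}\le\frac{x-r}\kappa\int_{q_0}^\infty\PP_q(\hat\tau=\infty)\frac{2\,dq}{(q+a)^3}.
\]
For $t\le\delta^2$, the inequality $w+at>\sqrt t$ implies $w>\sqrt t/2$. Hence \eqref{eq:gain} follows from \eqref{eq:wald1}.

In case (b), the inequality $w+at>(q+a)t/2$ with $q\ge q_0$ implies $w>xt/5$. By \eqref{eq:G} and \eqref{eq:wald2}, $G(q)$ is at most $\frac12(q-\bar q)^2$ times the large bracket in \eqref{eq:gain}. Integration over $q$ gives the claim.

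\emph{Step 3: the cost of switching.} Under $\PP_0$, the path on $[0,\delta^2]$ is the sum of a Brownian bridge and the independent linear function $t\mapsto tB_{\delta^2}/\delta^2$. Hence $\PP_0(\tau>\zeta\mid B_{\delta^2}=w)$ is nondecreasing in $w$. Also, $\PP_0(B_{\delta^2}\ge\delta)=0.1586\ldots>3/19$, and $B_\rho=\delta$ on $\{\tau>\zeta,\,B_{\delta^2}\ge\delta\}$. By It\^o's formula,
\[
\frac3{19}\,\delta^3p(0)\le\E_0[(B_\rho^+)^3]=3\,\E_0\Big[\int_0^\rho B_t^+\,dt\Big].
\]
We have $19/(2k^2\delta^3)=152a/648\le a/4$ and $L^{-a}_t\le e^{-aB_t}$. So \eqref{eq:gain} implies
\begin{equation}\label{eq:chi}
\E[G(Q)]\le(x-r)\,\E_0\Big[\int_0^\rho\chi(t,B_t)\,dt\Big],\qquad\chi(t,w):=e^{-aw}\ind_R(t,w)+\frac a4w^+ .
\end{equation}

\emph{Step 4: pointwise comparison.} By \eqref{eq:split} and \eqref{eq:chi}, it remains to show that $\chi\le\psi$ for $w\le\delta$ and $0<t\le\delta^2$. For $w\le0$ we have $\chi=0$. Let $0<w\le\delta$, so that $aw\le\frac12$ and $e^{-aw}\le1-\frac34aw$. Then
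\[
\chi\le1-aw/2\quad\text{on }R,\qquad\chi\le1/8\quad\text{off }R .
\]
Since $x\ge2r$, the fraction in $\psi$ is at least $1-2w-t>0$. Moreover, $h(t,w)\ge\E[e^{-Q^2t/2}]\ge1-\bar q\sqrt t>0$. Thus
\[
\psi(t,w)\ge1-2w-(1+\bar q)\sqrt t\ge1-(3+\bar q)\delta\ge7/8,
\]
which settles the points off $R$. On $R$ in case (a), we have $\sqrt t<2w$, and the same estimate gives $\psi\ge1-(4+2\bar q)w\ge1-aw/2$. In case (b), Jensen's inequality gives
\begin{equation}\label{eq:jensen}
h(t,w)\ge\exp\big(\bar qw-\tfrac12\bar q^2t-\tfrac12\Var(Q)\,t\big).
\end{equation}
On $R$ we have $w\ge\bar qt/2$ and $t\le w$. Hence $h\ge1-xt\ge1-5w$ and $\psi\ge(1-3w)(1-5w)\ge1-8w\ge1-aw/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
The lower bound follows from \eqref{eq:lowerb} and Lemma~\ref{lem:K}. For the upper bound, let $K:=K(\nu)<\infty$. Then $M^2F(M)\le K$ for all $M>K$, and so $\bar q=\int_0^\infty F(M)\,dM\le K+1$. Thus $x:=2r+500+100K$ satisfies the assumptions of Lemma~\ref{lem:upper}(a). Finally, $K(\nu)$ is finite if and only if $M^2F(M)$ is bounded.
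\end{proof}

\subsection{Exact Formulas for the Threshold}
We turn to the critical tail. In the situation of the next theorem, the threshold depends on the prior only through its tail constant.

\begin{theorem}\label{thm:critical}
Suppose that $M^2F(M)\to c\in(0,\infty)$ as $M\to\infty$ and that $M^2F(M)\le c$ for all large $M$. Then, for all sufficiently small $\sigma$,
\[
b(\nu)=\Big(r+\sqrt{2\pi e}\,\frac c{\sigma^2}\Big)I .
\]
If $M^2F(M)\le c$ for all $M>0$, the formula holds whenever $\sqrt{2\pi e}\,c/\sigma^2\ge r+400\sigma^2+100\bar q$.
\end{theorem}

Some restriction on $\sigma$ is necessary, since $b(\nu)\ge(r+\frac12\sigma^2)I$. We have not optimized the numerical constants in the condition. The lower bound needs no restriction.

\begin{lemma}\label{lem:liminf}
Every prior satisfies $b(\nu)\ge r+\kappa\liminf_{M\to\infty}M^2F(M)$.
\end{lemma}

\begin{proof}
Assume that $b(\nu)<\infty$. Then $M^2F(M)$ is bounded by Lemma~\ref{lem:K}; let $c$ be its lower limit. Fix $\kappa'<\kappa$, take $\tau$ from Proposition~\ref{prop:sharp}, and put $\tau^n:=n^{-2}\tau(nB_{\cdot/n^2})$. The law of $n^2\tau^n$ under $\PP_q$ is the law of $\tau$ under $\PP_{q/n}$. With the nondecreasing function $s(m):=\PP_m(\tau=\infty)$, we get
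\[
n^2N(\tau^n)=\int_0^1n^2\,\PP\big(s(Q/n)>y\big)\,dy+\int\E_0\big[n^2(1-e^{-r\tau/n^2})L_\tau^{q/n}\big]\,\nu(dq).
\]
The sets $\{s>y\}$ are half-lines, and $\liminf_nn^2F(nm)\ge c/m^2$ for every $m>0$. Fatou's lemma, applied to both terms, yields
\[
\liminf_{n\to\infty}n^2N(\tau^n)\ge c\int_0^\infty s(m)\frac{2\,dm}{m^3}+r\,\E_0[\tau]\ge(r+\kappa'c)\,\E_0[\tau].
\]
Let $\varepsilon>0$. By \eqref{eq:ND} and the monotonicity of $\tau$, we have $n^2D_q(\tau^n)\le\E_{(q-1)/n}[\tau]\le\E_\varepsilon[\tau]$ for $q<\varepsilon n$. For the remaining $q$ we use $D_q\le1/q$. Hence
\[
n^2D(\tau^n)\le\E_\varepsilon[\tau]+nF(\varepsilon n)/\varepsilon ,
\]
and the last term tends to zero. By \eqref{eq:b}, $b(\nu)\ge(r+\kappa'c)\,\E_0[\tau]/\E_\varepsilon[\tau]$. Let $\varepsilon\downarrow0$ and then $\kappa'\uparrow\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Lemma~\ref{lem:liminf} gives the lower bound. The tail assumption implies $\bar q<\infty$. In the original units, Lemma~\ref{lem:upper}(a) gives the upper bound provided that $\kappa c/\sigma^2\ge r+400\sigma^2+100\bar q$ and that $M^2F(M)\le c$ for $M\ge(r+\kappa c/\sigma^2)/3$. Both conditions hold for small $\sigma$, and they also hold under the assumptions of the last sentence of the theorem.
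\end{proof}

Finally, we consider priors with finite variance.

\begin{theorem}\label{thm:variance}
Suppose that $0<\Var(\mu)<\infty$ and set $\lambda:=\Var(\mu)/(2\sigma^2)$. Then
\begin{equation}\label{eq:sandwich}
x^*(\bar q,r)\le b(\nu)\le x^*(\bar q+\lambda,\,r+\lambda).
\end{equation}
If moreover $\lambda\ge r+400\sigma^2+100\bar q$, then the supremum of the threshold over all priors with the same mean and variance equals $(r+\lambda)I$. The same holds for the supremum over the two-point priors among them.
\end{theorem}

The two bounds in \eqref{eq:sandwich} are the classical thresholds for the known drift $\E[\mu]$, with discount rates $r$ and $r+\lambda$. In particular, drift uncertainty never lowers the threshold. For lump-sum payoffs, Klein \cite{Klein} shows that drift uncertainty need not delay investment.

\begin{proof}
The lower bound follows from \eqref{eq:lowerb} and the convexity of $x^*$. By \eqref{eq:jensen}, which holds for all $t>0$ and $w\in\mathbb R$, we have $h(t,B_t)\ge e^{-\lambda t}L^{\bar q}_t$. Therefore
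\[
1-J(\tau)=\E\Big[e^{-r\tau}+\int_0^\tau e^{-rt}X_t\,dt\Big]\ge\E_{\bar q}\Big[e^{-(r+\lambda)\tau}+\int_0^\tau e^{-(r+\lambda)t}X_t\,dt\Big].
\]
The right-hand side is one minus the gain from waiting for the known drift $r-\bar q$ and the discount rate $r+\lambda$. It is at least one if $x\ge x^*(\bar q+\lambda,r+\lambda)$, which proves \eqref{eq:sandwich}.

Under the additional condition, Lemma~\ref{lem:upper}(b) gives $b(\nu)\le r+\lambda$. Conversely, for large $M$ let $\nu_M$ put mass $2\lambda/(M^2+2\lambda)$ on $\bar q+M$ and the remaining mass on $\bar q-2\lambda/M$. This prior has mean $\bar q$ and variance $2\lambda$. Take $k=M/2$ and let $M\to\infty$. At the large atom, $n_k\sim M$ and $d_k$ is bounded. At the small atom, $n_k\sim2r/M$ and $d_k\sim2/M$. Hence $\E[n_k(Q)]\sim2(r+\lambda)/M$ and $\E[d_k(Q)]\sim2/M$. Lemma~\ref{lem:lines} gives $\liminf_Mb(\nu_M)\ge r+\lambda$.
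\end{proof}

\section{Examples}\label{sec:ex}
Suppose first that the ratio $1/Q$ of present value to current profit has a gamma distribution with shape $\alpha$ and rate $\eta$. Then $F(M)\le(\eta/M)^\alpha/\Gamma(\alpha+1)$, with asymptotic equality as $M\to\infty$. There are three regimes.
\begin{itemize}
\item For $\alpha<2$, immediate investment is suboptimal at every profit level, however large the expected net present value is. For $1<\alpha<2$, this happens although $\underline b(\nu)$ is finite.
\item For $\alpha=2$, we have $c=\eta^2/2$ and $\bar q=\eta$. Hence $b(\nu)=(r+\sqrt{\pi e/2}\,\eta^2/\sigma^2)I$ whenever $\sqrt{\pi e/2}\,\eta^2/\sigma^2\ge r+400\sigma^2+100\eta$.
\item For $\alpha>2$, Theorem~\ref{thm:size} shows that $b(\nu)$ is of exact order $\sigma^{-2/(\alpha-1)}$ as $\sigma\to0$.
\end{itemize}
An infinite threshold means only that the agent should observe the profits before she acts. At any positive time, the posterior has sub-Gaussian tails and therefore a finite threshold.

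Now consider the two-point model of \cite{GN}, with $\vartheta:=\PP(\mu=\mu_1)$. Then \eqref{eq:sandwich} holds with
\[
\lambda=\tfrac12\,\vartheta(1-\vartheta)\Big(\frac{\mu_1-\mu_0}\sigma\Big)^2 .
\]
This complements $\underline b$ by an explicit upper bound that is exact at $\vartheta=0$ and $\vartheta=1$.

Gierens and Neumann observe numerically that $\underline b$ is close to $b$ for some parameters but not for others. Theorem~\ref{thm:size} determines the ratio $b/\underline b$ up to an absolute factor, and this ratio is unbounded. Indeed, for the two-point priors $\nu_M$ from the last proof, $\underline b(\nu_M)\to x^*(\bar q)$, whereas $\liminf_Mb(\nu_M)\ge(r+\lambda)I$ with $\lambda$ as large as we like. For these priors a collapse is rare but quickly recognizable, so a rapidly falling hurdle screens it out far more cheaply than a constant one.

\appendix
\section{Appendix}\label{sec:app}

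\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
We have $J(\tau)=\E[\int_0^\tau f(t,B_t)\,dt]$, where $f(t,w):=re^{-rt}-xe^{-w-t/2}$ is increasing in $w$ and
\[
\E\Big[\int_0^\infty|f(t,B_t)|\,dt\Big]\le1+x\,\E[1/Q]<\infty .
\]
By dominated convergence, $J(\tau)$ is the limit of $J(\min\{n,2^{-n}(\lfloor2^n\tau\rfloor+1)\})$. These times agree a.s.\ with stopping times of the natural filtration, even if $\tau$ refers to the augmented one. So it suffices to find a monotone optimal rule on each finite grid $0<t_1<\dots<t_n$.

Under $\PP$, the process $B$ is Markov. For $0<s<t$, its transition density from $(s,w)$ to $(t,w')$ is the Brownian one multiplied by $h(t,w')/h(s,w)$. These densities have a monotone likelihood ratio in $w$, so the transition operators preserve nondecreasing functions. By backward induction, the functions $C_n:=0$ and
\[
C_j(w):=\E\Big[\int_{t_j}^{t_{j+1}}f(t,B_t)\,dt+C_{j+1}(B_{t_{j+1}})^+\ \Big|\ B_{t_j}=w\Big]
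\]
are nondecreasing. By dynamic programming, it is optimal to stop at the first $t_j$ with $C_j(B_{t_j})\le0$. This rule is monotone.
\end{proof}

\begin{lemma}\label{lem:v}
The function $v$ from \eqref{eq:vH} is nonnegative, has a locally Lipschitz derivative, and satisfies
\[
\tfrac12v''(z)-\tfrac z2v'(z)+v(z)=\kappa\,\ind_{\{z>1\}}\qquad\text{for }z\ne1 .
\]
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $v\le(1+\varepsilon)H+C_\varepsilon$ and $H\le(1+\varepsilon)v+C_\varepsilon$ on $\mathbb R$. In particular, $\E_0[v(B_1)]<\infty$.
\end{lemma}

\begin{proof}
Let $P(z):=z^2-1$ and $A(z):=e^{(z^2-1)/2}-z$, so that $v=2\kappa P\int_1^zA/P^2$ for $z>1$. We have $A(z)\ge\frac12(z-1)^2\ge0$, and $A$ has a double zero at $1$. Hence $v$ is nonnegative and smooth on $[1,\infty)$, with $v(1)=v'(1)=0$. Using $P''-zP'+2P=0$ and $A'-zA=P$, we find for $z>1$ that
\[
v''-zv'+2v=2\kappa\,(A'-zA)/P=2\kappa .
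\]
As $z\to\infty$, l'H\^opital's rule gives $\int_1^zA/P^2\sim z^{-5}e^{(z^2-1)/2}$. Therefore
\[
v(z)\sim2\kappa e^{-1/2}z^{-3}e^{z^2/2},\qquad\text{while}\qquad
H(z)=e^{z^2/2}\int_1^\infty e^{-(n-z)^2/2}\,\frac{2\,dn}{n^3}\sim2\sqrt{2\pi}\,z^{-3}e^{z^2/2}.
\]
Since $\kappa=\sqrt{2\pi e}$, we obtain $v(z)/H(z)\to1$. Both functions are bounded on every half-line $(-\infty,z_0]$, which proves the comparison. Finally, $\E_0[H(B_1)]=1$.
\end{proof}

\end{document}
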